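# Stable Limits for Averaged Local Polynomial Fits in Semivarying Coefficient Models

Claude

*Autonomous unpublished manuscript*

A constant coefficient in a semivarying coefficient model can be estimated by averaging local polynomial fits with a small bandwidth $h$. We ask how small $h$ can be for the kernels $\exp(-|x|^\gamma)$, $\gamma\ge1$. Suppose that the index variable has a continuous density on $[0,1]$ with minimum $f_*>0$, that the covariate of interest has a bounded conditional density, and that $nh=O(\log n)$. Under regularity conditions, the answer depends on $\theta=\lim 4f_*nh/(\log n)^{1-1/\gamma}$. If $\theta>1$, the estimator is root-$n$ consistent and asymptotically normal. If $0<\theta<1$, its error is $n^{-\rho+o_P(1)}$, where $\rho<1/2$ solves $2\rho=\theta(2-2\rho)^{1/\gamma}$. For a uniform index with normal covariates and errors, the limit law in the second case is symmetric stable with index $1+\rho/\{\gamma(1-\rho)\}$. In that model the Laplace kernel gives the index $1+4\lim nh$, and the Gaussian kernel has a critical window in which the limit is the sum of a normal and a $3/2$-stable variable.

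AMS subject classifications: 62G08; 62G20; 60F05.

Key words and phrases: semivarying coefficient models; local polynomial fit; small bandwidth; Gaussian kernel; Laplace kernel; stable law.

## 1. INTRODUCTION

Varying coefficient models (Hastie and Tibshirani, 1993) let the coefficients of a linear regression depend on an index variable $U$. When some coefficients are constant, one obtains the semivarying coefficient model

$$Y=\sum_{j=1}^p a_j(U)X_j+\sum_{j=p+1}^{p+m}a_jX_j+\varepsilon. \tag{1.1}$$

Zhang, Lee and Song (2002) estimated a constant coefficient by fitting local polynomials at every observed index value and averaging the results. For compactly supported kernels and $nh/|\log h|\to\infty$, they obtained a conditional variance whose leading term involves neither the bandwidth nor the kernel. They therefore advised taking the smallest bandwidth that this condition permits. Xia, Zhang and Tong (2004) and Fan and Huang (2005) later constructed efficient estimators for the same model.

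It is natural to ask how far the bandwidth can be lowered before averaging fails, and what happens then. With a compactly supported kernel and $nh=o(\log n)$, some windows contain too few observations for a fit. A kernel that is positive everywhere removes this obstacle. Moreover, Seifert and Gasser (1996) showed that local polynomials have infinite unconditional variance with the usual compactly supported weights and behave better with Gaussian weights. Their analysis concerns a single fit, whereas the average involves $n$ dependent fits and can be dominated by the worst of them.

Several related results give root-$n$ rates from very small neighborhoods. Peng, Xie and Zhao (2018) treat (1.1) with groups of fixed size, assuming that the inverse of a group's Gram matrix has finite mean. Holzmann and Meister (2024) integrate polynomial fits based on a sufficiently large fixed number of neighbors. In the small bandwidth asymptotics of Cattaneo, Crump and Jansson (2014), the variance changes but the limit stays normal. In short panels, nearly singular individual designs are known to spoil an average of least squares fits (Graham and Powell, 2012; Pesaran and Yang, 2023), but there the groups are fixed in advance. To our knowledge, neither the bandwidth at which an average of kernel fits with unbounded support breaks down nor its law beyond that point has been determined.

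We study the kernels $\exp(-|x|^\gamma)$, $\gamma\ge1$. Under regularity conditions, which include a bounded conditional density for the covariate of interest, we find the threshold with its exact constant, and the error exponent for smaller bandwidths of the same order. The threshold for $nh$ has order $(\log n)^{1/2}$ for the Gaussian kernel, and it is a constant for the Laplace kernel. For a uniform index with normal covariates and errors, we also show that the limit at these smaller bandwidths is stable, with an index that moves continuously with the bandwidth.

We reach the stable law through a Poisson process of large terms, a standard route (LePage, Woodroofe and Zinn, 1981; Davis and Hsing, 1995). A continuously varying index also arises for sums of independent random exponentials (Ben Arous, Bogachev and Molchanov, 2005). The main work here is to identify the configurations that make a local fit large and to rule out all others.

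## 2. THE AVERAGED ESTIMATOR AND ITS PROPERTIES

The technical conditions and the proofs are in the Appendix. We observe $n$ independent copies of (1.1), with $p,m\ge1$, and consider $\beta=a_{p+m}$. Write $Z=X_{p+m}$, $X=(X_1,\ldots,X_{p+m-1})^T$, $W=(X^T,Z)^T$ and $\Omega(u)=E(WW^T\mid U=u)$. Let $\sigma^2(U)$ be the conditional error variance, $f_*$ the minimum of the density $f$ of $U$, and $\mathscr D$ the collection of all observed covariates. Put

$$K(x)=e^{-|x|^\gamma},\qquad \kappa=1/\gamma,\qquad \lambda=nh,\qquad \theta_n=\frac{4f_*\lambda}{(\log n)^{1-\kappa}}.$$

### 2.1. *The Estimator*

Fix a degree $q\ge0$. Each local fit has $\ell=p(q+1)+m$ parameters. Let $x_{ik}=(U_k-U_i)/h$ and $w_{ik}=K(x_{ik})$. The nuisance regressors form the vector $N_{ik}\in\mathbb R^{\ell-1}$ with entries

$$X_{kj}x_{ik}^l\quad(j\le p,\ 0\le l\le q),\qquad X_{kj}\quad(p<j<p+m).$$

The space $\mathcal N=\{(b^TN_{ik})_{k\le n}:b\in\mathbb R^{\ell-1}\}$ does not depend on $i$. Define a symmetric matrix $Q_i$ by

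$$z^TQ_iz=\min_{v\in\mathcal N}\sum_k w_{ik}(z_k-v_k)^2.$$

With $\mathbf Z=(Z_1,\ldots,Z_n)^T$, put $D_i=\mathbf Z^TQ_i\mathbf Z$ and $\omega_i=Q_i\mathbf Z/D_i$. Under our conditions $D_i>0$ almost surely when $n\ge\ell$. The local least squares estimate of $\beta$ at $U_i$ is $\omega_i^T\mathbf Y$, so the estimator of Zhang, Lee and Song is

$$\hat\beta=\frac1n\sum_{i=1}^n\omega_i^T\mathbf Y=\frac1nL^T\mathbf Y,\qquad L=\sum_{i=1}^n\omega_i. \tag{2.1}$$

Their variance constant $M_2$ simplifies to $v_0=E[\sigma^2(U)\{\Omega^{-1}(U)\}_{p+m,p+m}]$.

### 2.2. *The Threshold and the Rate Below It*

THEOREM 1. *Assume conditions (1)–(6) of the Appendix. In particular, $Z$ has a bounded density given $(U,X)$, $\gamma\ge1$, $nh=O(\log n)$ and $\theta_n\to\theta\in(0,\infty]$.*

(a) *If $\theta>1$, then $n\operatorname{Var}(\hat\beta\mid\mathscr D)$ is bounded away from zero and infinity in probability, and*

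$$(\hat\beta-\beta)/\operatorname{Var}(\hat\beta\mid\mathscr D)^{1/2}\Rightarrow N(0,1).$$

*If also $nh\to\infty$, which is automatic for $\gamma>1$, then $n\operatorname{Var}(\hat\beta\mid\mathscr D)\to v_0$ in probability.*

(b) *If $\theta\le1$, let $\rho\in(0,1/2]$ be the solution of*

$$2\rho=\theta(2-2\rho)^\kappa. \tag{2.2}$$

*Then $\operatorname{Var}(\hat\beta\mid\mathscr D)=n^{-2\rho+o_P(1)}$ and $|\hat\beta-\beta|=n^{-\rho+o_P(1)}$. In particular, root-$n$ consistency fails for $\theta<1$.*

The threshold does not depend on $p$, $m$ or $q$. The following picture explains it. A local estimate has size $t$ when $\ell$ neighboring observations have a design within $1/t$ of singularity, and all other observations have weights below about $t^{-2}$. These two events have probabilities of about $t^{-1}$ and $\exp\{-2f_*\lambda(2\log t)^\kappa\}$. Setting their product equal to $1/n$ gives $t=n^{1-\rho}$.

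### 2.3. *Limit Distributions*

For exact limits we use the following normal design, which includes the simulation examples of Zhang, Lee and Song.

(G) $U$ is uniform on $[0,1]$, and $X$ is a normal vector with $EXX^T$ nonsingular. Its mean is arbitrary and its covariance may be singular, so an intercept is allowed. Further, $Z=\pi^TX+\tau\zeta$ and $\varepsilon=\sigma e$, where $\sigma,\tau>0$, the variables $\zeta,e$ are standard normal, and $U,X,\zeta,e$ are independent.

Define $r_n$ as the largest root of the first equation below, and then define $t_n$ and $\alpha$:

$$n\lambda^{\ell-1}r_n^q\exp(-r_n^\gamma/2-2\lambda r_n)=1,\qquad t_n=r_n^{-q}\exp(r_n^\gamma/2),\qquad \alpha=1+\frac{\kappa\rho}{1-\rho}. \tag{2.3}$$

Taking logarithms shows that $t_n=n^{1-\rho+o(1)}$ when $0<\theta\le1$.

THEOREM 2. *Assume (G), Lipschitz coefficient functions, and $\theta_n\to\theta$. Suppose either that $\gamma\ge1$ and $0<\theta<1$, or that $\gamma>1$ and $\theta=1$. Then $1<\alpha<2$ and*

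$$\operatorname{Var}(\hat\beta\mid\mathscr D)=\frac{\sigma^2}{\tau^2}\Big(\frac1n+\frac{t_n^2}{n^2}V_n\Big)(1+o_P(1)),\qquad V_n\Rightarrow V,$$

*where $V$ is positive $(\alpha/2)$-stable. There is a nondegenerate symmetric $\alpha$-stable variable $S_\alpha$, whose scale depends only on $\gamma,\theta,p,m,q$ and the law of $X$, such that the following hold.*

(a) *If $t_n/\sqrt n\to\infty$, as happens whenever $\theta<1$, then*

$$nt_n^{-1}(\hat\beta-\beta)\Rightarrow(\sigma/\tau)S_\alpha.$$

(b) *If $t_n/\sqrt n\to c\in[0,\infty)$, then $\alpha=1+1/\gamma$ and*

$$\sqrt n(\hat\beta-\beta)\Rightarrow(\sigma/\tau)(G+cS_\alpha),$$

*where $G$ is standard normal and independent of $S_\alpha$.*

## 3. EXAMPLES

Both examples use (G) and Lipschitz coefficient functions.

EXAMPLE 1. Let $K(x)=e^{-|x|}$ and $h=\lambda/n$, with $\lambda>0$ fixed. The estimator is root-$n$ consistent if $\lambda>1/4$. If $\lambda<1/4$, then $\alpha=1+4\lambda$, and

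$$\{n(\log n)^q\}^{1-1/\alpha}(\hat\beta-\beta)$$

has a symmetric $\alpha$-stable limit. Thus every index in $(1,2)$ can be obtained from one model by changing only the bandwidth.

EXAMPLE 2. Let $K(x)=e^{-x^2}$. The threshold is $nh=(\log n)^{1/2}/4$. For $0<\theta<1$ we have $\rho=\theta\{(\theta^2+8)^{1/2}-\theta\}/4$, and $\alpha$ ranges over $(1,3/2)$. The critical window is

$$4nh(\log n)^{1/2}=\log n+(\ell-1-q/2)\log\log n+x+o(1),\qquad x\in\mathbb R.$$

Indeed, (2.3) gives $r_n^2=2\log t_n+2q\log r_n$ and $2\lambda r_n=\log(n\lambda^{\ell-1}/t_n)$. Expanding these equations yields $t_n/\sqrt n\to c$ with $c^3=16^{1-\ell}e^{-x}$. The limit of $\sqrt n(\hat\beta-\beta)$ is therefore $(\sigma/\tau)(G+cS_{3/2})$.

## 4. FINAL REMARKS

The kernel does not enter the variance constant $v_0$. Within the family studied here, however, its tail determines how small the bandwidth may be and, under (G), which law appears when the bandwidth is too small. The conditional bias is negligible throughout. Under (G), normal intervals based on the exact conditional variance $\sigma^2\|L\|^2/n^2$ therefore remain asymptotically valid, while intervals based on $v_0/n$ have coverage tending to zero for $0<\theta<1$.

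We have proved the stable limits only under (G). For the Laplace kernel at $\theta=1$, Theorem 1 gives the error exponent, but we have not determined the limit law.

## APPENDIX

The following conditions are used.

(1) $U$ has a continuous density $f$ on $[0,1]$, and $f_*>0$.

(2) The functions $a_1,\ldots,a_p$ are Lipschitz.

(3) $\sup_uE(\|W\|^k\mid U=u)<\infty$ for every $k$, and $\Omega(u)$ is continuous and positive definite on $[0,1]$.

(4) Given $(U,X)$, the variable $Z$ has a density bounded by a constant.

(5) $\varepsilon=\sigma(U)e$, where $\sigma$ is continuous and positive on $[0,1]$. The variable $e$ is independent of the covariates and has mean zero, variance one and a bounded density.

(6) $K(x)=e^{-|x|^\gamma}$ with $\gamma\ge1$, $nh=O(\log n)$, and $\theta_n\to\theta\in(0,\infty]$.

The letters $c,C$ denote positive constants that may depend on fixed auxiliary parameters but not on $n$, which is taken large. "With high probability" means with probability tending to one. By (6), $\lambda\ge c$. Let $\mathscr F$ be generated by all $(U_k,X_k)$, and put

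$$\delta_n=(\log n)^3/n,\qquad I=\{i:\delta_n\le U_i\le1-\delta_n\}.$$

For a given $i$, let $0=R_1<R_2<\cdots$ be the ordered distances $|x_{ik}|$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $Q_i$.

We use two published small ball bounds.

* If a random vector has independent coordinates with densities bounded by $B$, its orthogonal projection on any $j$-dimensional subspace has density at most $(CB)^j$ (Rudelson and Vershynin, 2015).
* If a polynomial $P$ in finitely many independent normal and uniform variables is not almost surely zero, then $E|P|^{-\eta}<\infty$ for small $\eta>0$. This follows from Carbery and Wright (2001).

LEMMA 1. *For fixed $j$, we have $K(R_{j+\ell-1})\le\mu_j\le1$ and*

$$\sum_k\omega_{ik}^2/w_{ik}=1/D_i, \tag{A.1}$$

$$P(D_i\le x\mid\mathscr F)\le Cx^{j/2}(\mu_1\cdots\mu_j)^{-1/2}, \tag{A.2}$$

$$P(\|\omega_i\|>t\mid\mathscr F)\le Ct^{-j}(\mu_1/\mu_j)^{(j-1)/2}. \tag{A.3}$$

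*Proof.* The matrix $\operatorname{diag}(w_{ik})-Q_i$ is nonnegative definite with rank at most $\ell-1$, which gives the eigenvalue bounds. The entries of $Q_i\mathbf Z$ are the weights times the least squares residuals, which gives (A.1). For (A.2), project $\mathbf Z$ on the first $j$ eigenvectors and multiply the density bound by the volume of the resulting ellipsoid. Finally, (A.3) follows from $\|\omega_i\|^2\le\mu_1/D_i$. ∎

LEMMA 2. *Fix $\eta\in(0,1)$ and put $\pi_\eta(t)=\exp\{-2(1-\eta)f_*\lambda(2\log t)^\kappa\}$. For $2\le t\le n$ and $w>0$,*

$$P(\|\omega_i\|>t,\ i\in I)\le Ct^{-4}+Ct^{-1}\pi_\eta(t), \tag{A.4}$$

$$P(\|\omega_i\|>t,\ K(R_{\ell+1})\ge w,\ i\in I)\le Ct^{-4}+Ct^{-2}w^{-1/2}\pi_\eta(t). \tag{A.5}$$

*Proof.* Take $j\ge8/\eta$ and $x=(1-\eta/2)(2\log t)^\kappa$. If $R_{j+\ell-1}\le x$, then $\mu_j\ge t^{-2+\eta}$, so (A.3) gives $Ct^{-4}$. Otherwise a binomial count with mean at least $2f_*(n-1)hx$ is smaller than $j+\ell$. This has probability at most $C\pi_\eta(t)$. On that event apply (A.3) with $j=1$ for (A.4), and with $j=2$ for (A.5). ∎

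For $t=n^s$ we have $\pi_\eta(t)=t^{-(1-\eta)\theta_n(2s)^{\kappa-1}}$. Hence

$$P(\|\omega_i\|>t,\ i\in I)\le Ct^{-2-c},\qquad 2\le t\le n^{s_0}, \tag{A.6}$$

if either $\theta>1$ and $s_0=1/2$, or $\theta=1$, $\gamma>1$ and $s_0<1/2$.

For $\theta\le1$, put $s_*=1-\rho$ and $g(s)=1+s-\theta(2s)^\kappa/2$. The function $g$ is convex, with $g(0)=1$ and $g(s_*)=2s_*$. Integrating (A.4) and letting $\eta$ decrease gives, for $0<s\le1$,

$$E\sum_{i\in I}\min(\|\omega_i\|,n^s)^2\le n^{\max\{1,g(s)\}+o(1)}. \tag{A.7}$$

LEMMA 3. *There are variables $\varrho_i$ with $P(\varrho_i>x)\le Ce^{-cx}$, and variables $\Gamma_i$ with $E\Gamma_i^a\le C_a\lambda^{5a}$ for all $a\ge1$, with the following properties.*

(a) *If $|x_{ik}|>\varrho_i$, then $|\omega_{ik}|\le w_{ik}^{1/4}$.*

(b) *For any set $B$ of indices and any vectors $v_i$ with $|v_{ik}|\le|\omega_{ik}|$,*

$$\Big\|\sum_{i\in B}v_i\Big\|^2\le C\sum_{i\in B}\Gamma_i(1+\|v_i\|^2).$$

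*Also $\max_kL_k^2\le C\max_i\Gamma_i(1+\|\omega_i\|^2)$.*

(c) *For every $\eta>0$, both $\max_i\Gamma_i$ and $\sum_{i\notin I}\|\omega_i\|$ are $O_P(n^\eta)$, and*

$$n(\hat\beta-\beta)=L^T\boldsymbol\varepsilon+O_P(n^\eta). \tag{A.8}$$

*Proof.* Put $\varrho_i=\{2\log^+(1/D_i)\}^\kappa$. Beyond this distance $w_{ik}\le D_i^2$, so (A.1) gives (a). Moreover,

$$\varrho_i\le2R_\ell+2[\log^+\{K(R_\ell)/D_i\}]^\kappa.$$

The first term has an exponential tail by a binomial bound, and the second by (A.2).

Let $H_i=\sup_{x\ge0}\#\{k:|x_{ik}|\le x\}/(1+x)^2$. Summing binomial moments over integer radii gives $EH_i^a\le C_a\lambda^a$. Let $\Delta_{ik}$ be the absolute difference between the ranks of $U_i$ and $U_k$. Then $1+\Delta_{ik}\le H_i(1+|x_{ik}|)^2$. Splitting at distance $\varrho_i$ and using (a), we get

$$\sum_k(1+\Delta_{ik})^4v_{ik}^2\le\Gamma_i(1+\|v_i\|^2),\qquad \Gamma_i=CH_i^5(1+\varrho_i)^8. \tag{A.9}$$

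Since $\sum_i(1+\Delta_{ik})^{-2}\le C$, part (b) follows by Cauchy–Schwarz.

The moment bounds give $\max_i\Gamma_i=O_P(n^\eta)$. There are $O_P(\log^3n)$ indices outside $I$. By (A.3) with $j=1$, their vectors have norms $O_P(\log^3n)$ uniformly, and $\sum_{i=1}^n\|\omega_i\|=O_P(n\log n)$.

Finally, $\omega_i\perp\mathcal N$ and $\omega_i^T\mathbf Z=1$, so the conditional bias of the $i$th fit is

$$\sum_k\omega_{ik}\sum_{j\le p}X_{kj}\{a_j(U_k)-a_j(U_i)\}.$$

The largest spacing of the $U_k$ is $O_P(\log n/n)$, and $\max_k\|W_k\|=O_P(n^\eta)$. By (A.9), this bias is $O_P(n^{-1+3\eta})(1+\|\omega_i\|)$, uniformly in $i$. Summing proves (A.8), as $\eta$ is arbitrary. ∎

LEMMA 4. *Let $\psi(u)$ be the last column of $\Omega^{-1}(u)$, and put $L^0_k=\psi(U_k)^TW_k$. Suppose that $\lambda\to\infty$, and that a random set $A\subset I$ satisfies $E(n-|A|)=o(n)$ and $E\sum_{i\in A}\|\omega_i\|^{2+c}=O(n)$ for some $c>0$. Then*

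$$\Big\|\sum_{i\in A}\omega_i-L^0\Big\|^2=o_P(n).$$

*Proof.* Put $v_{ik}=(N_{ik}^T,Z_k)^T$ and $G_i=\lambda^{-1}\sum_kw_{ik}v_{ik}v_{ik}^T$. Given $U_i=u$, the mean of $G_i$ converges, uniformly over $[\delta_n,1-\delta_n]$, to

$$G(u)=f(u)\int K(x)E\{v(x)v(x)^T\mid U=u\}\,dx,$$

where $v(x)$ is the regressor vector at scaled position $x$. The matrix $G(u)$ is continuous and positive definite. Since $\Omega\psi$ is the last unit vector, direct multiplication shows that the last entry of $G(u)^{-1}v(x)$ is $\psi(u)^TW/\{f(u)\int K\}$.

By Rosenthal's inequality, the conditional central moments of $G_i$ of order $2a$ are $O(\lambda^{-a})$. Hence there is $\epsilon_n\to0$ such that the set $A_0=\{i\in I:\|G_i-G(U_i)\|\le\epsilon_n\}$ satisfies $P(i\in I\setminus A_0)=O(\lambda^{-a})$ for every $a$. By Lemma 3(b) and Hölder's inequality, the sum over $A\setminus A_0$ has expected squared norm $o(n)$.

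For $i\in A_0$, the weight $\omega_{ik}$ is the last entry of $\lambda^{-1}w_{ik}G_i^{-1}v_{ik}$. By uniform continuity of $\psi/f$, the difference $|\sum_{i\in A\cap A_0}\omega_{ik}-L_k^0|$ is at most $C\|W_k\|$ times

$$\frac{o(1)}\lambda\sum_iw_{ik}(1+|x_{ik}|)^{q+1}+\Big|\frac1\lambda\sum_iw_{ik}-f(U_k)\int K\Big|+\frac1\lambda\sum_{i\notin A\cap A_0}w_{ik}.$$

Each term has bounded moments of all orders, and its mean, averaged over $k$, tends to zero. For the last term, this follows by interchanging the sums and applying Cauchy–Schwarz. Hölder's inequality completes the proof. ∎

*Proof of Theorem 1.* We have $\operatorname{Var}(\hat\beta\mid\mathscr D)=n^{-2}\sum_k\sigma^2(U_k)L_k^2$. Since $L^T\mathbf Z=n$, also $\|L\|\ge c\sqrt n$ with high probability.

(a) Let $A=\{i\in I:\|\omega_i\|\le\sqrt n\}$. By (A.6), $A=I$ with high probability, and $A$ satisfies the two requirements on the set in Lemma 4. If $\lambda\to\infty$, then $\|L-L^0\|=o_P(\sqrt n)$. The assertions follow from (A.8), the law of large numbers and the central limit theorem.

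If $\lambda$ is bounded, Lemma 3 and Hölder's inequality give $\|L\|^2=O_P(n)$ and $\max_k|L_k|=o_P(\sqrt n)$. The conditional Lindeberg theorem then applies. Passing to subsequences covers the remaining cases.

(b) For $s>s_*$, (A.4) gives $\max_{i\in I}\|\omega_i\|\le n^s$ with high probability. Lemma 3 and (A.7), with $s\downarrow s_*$, yield $\|L\|\le n^{s_*+o_P(1)}$. Given $\mathscr D$, the standardized variable $L^T\boldsymbol\varepsilon$ has a bounded density by the projection bound. It thus remains to show that, for $\theta<1$ and $0<s<s_*$, we have $\|L\|\ge t:=n^s$ with high probability.

Fix $s'\in(s,s_*)$ and a small $\eta>0$. Place $\asymp1/\delta_n$ disjoint blocks of length $\delta_n$ in an interval where $f\le(1+\eta)f_*$. For a given block, let $N_k$ be the nuisance regressors centered at its midpoint. Call the block *successful* if the following hold.

(i) Exactly $\ell$ observations, forming a set $S$, lie within $h$ of the midpoint, and no others lie within $h\{1+(2s'\log n)^\kappa\}$.

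(ii) The block contains at most $\log^4n$ other observations. Each of these has $\ell$ of them within distance $(\log n)^{1/2}/n$, on which the unweighted regression of $Z$ on $N$ has residual sum of squares at least $n^{-\eta}$.

(iii) The residual sum of squares on $S$ is at least $t^{-2}n^{-\eta}$. Also, some $b$ with $\|b\|\le C$ gives a vector $y=(Z_k-b^TN_k)_{k\in S}$ with $\|y\|\le1/t$.

First let the sample size be Poisson with mean $n$. Event (i) has probability at least $n^{-(1+\eta)\theta(2s')^\kappa/2+o(1)}$. Event (ii) concerns the remaining region of the block. Its probability tends to one by Poisson tail bounds and a union bound, since a residual sum of squares on $\ell$ observations is below $x$ with conditional probability at most $C\sqrt x$.

We claim that (iii) has probability at least $c/t$ given (i). The rows $v_k=(N_k^T,Z_k)^T$, $k\in S$, are then independent and identically distributed, with bounded moments and uniformly positive definite second moment matrix. By the Paley–Zygmund inequality,

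$$P(|a^Tv_k|\ge c,\ \|v_k\|\le C)\ge c\quad\text{for every unit vector }a.$$

So, with probability at least $c$, the first $\ell-2$ rows are bounded and each of their nuisance vectors is at distance at least $c$ from the span of its predecessors. Fix such rows. Choose a bounded $b_0$ that fits them exactly, and a unit vector $a$ orthogonal to their nuisance vectors.

For the last two rows put $\phi_k=(Z_k-b_0^TN_k)/(a^TN_k)$. Each row satisfies $\|v_k\|\le C$ and $|\phi_k|\le C$ with probability at least $c$. Divide $[-C,C]$ into $O(t)$ intervals of length at most $1/(Ct)$. By Cauchy–Schwarz, with probability at least $c/t$ both rows satisfy these bounds and their values $\phi_k$ lie in the same interval. Then $b=b_0+\phi_{\ell-1}a$ gives $\|y\|\le1/t$. The other requirement of (iii) fails with probability at most $Ct^{-1}n^{-\eta/2}$, which proves the claim.

Since $s+\theta(2s')^\kappa/2<1$, each block succeeds with probability at least $n^{-1+c}$ when $\eta$ is small. The blocks are independent, so all fail with probability at most $\exp(-n^{c/2})$. Conditioning on the sample size being $n$ multiplies this by $O(\sqrt n)$. Thus the original sample has a successful block with high probability.

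Take such a block and extend $y$ by zero. We may assume $\max_k\|W_k\|\le n^{\eta/4}$ and $\max_i\varrho_i\le C\log n$. For $i\in S$, we have $\sum_k\omega_{ik}(Z_k-b^TN_k)=1$ and $D_i\ge K(2)t^{-2}n^{-\eta}$. Observations outside the block have weights at most $e^{-c\log^2n}$. Therefore (A.1) gives

$$|y^T\omega_i-1|^2\le D_i^{-1}\sum_{k\notin S}w_{ik}(Z_k-b^TN_k)^2\le Cn^{2s-2s'+2\eta}=o(1).$$

For any other $i$ in the block, the $\ell$ observations in (ii) have weights $n^{-o(1)}$. Hence $D_i\ge n^{-2\eta}$ and $|y^T\omega_i|\le n^{\eta-s}$. By Lemma 3(a), the indices outside the block contribute $o(1)$ in total. Thus $y^TL=\ell+o(1)$, and $\|L\|\ge t$. ∎

*Proof of Theorem 2.* Since $Q_i$ annihilates $\mathcal N$, we may take $\pi=0$ and, by scaling, $\sigma=\tau=1$. Then $L^0=\mathbf Z$. Write $r=r_n$, $t=t_n$ and $\nu=(\alpha-1)/2\in(0,1/2)$. From (2.2) and (2.3),

$$K(r)r^{2q}=t^{-2},\qquad n\lambda^{\ell-1}e^{-2\lambda r}=t,\qquad \frac{2\lambda}{\gamma r^{\gamma-1}}\to\nu. \tag{A.10}$$

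A nuisance row at a continuously distributed position avoids any fixed hyperplane through the origin almost surely. Hence any $\ell-1$ nuisance rows are almost surely linearly independent.

Let $S_i$ consist of the $\ell$ observations nearest to $U_i$, including $i$. Let $c_i$ be an $\mathscr F$-measurable unit vector supported on $S_i$ and orthogonal to $\mathcal N$, and put $\xi_i=c_i^T\mathbf Z$. Given $\mathscr F$, the variable $\xi_i$ is standard normal. Write $\bar\omega_i$ for the restriction of $\omega_i$ to $S_i$, extended by zero.

*Step 1. Reduction to wide gaps.* Choose $\nu<\nu_1<\nu_2<1/2$, and choose $\eta\in(0,1)$ with $\nu(1-\eta)^{1-\gamma}<\nu_1$. Put

$$\mathcal W=\{i\in I:R_{\ell+1}>(1-\eta)r\},\qquad \bar L=\sum_{i\in\mathcal W}\bar\omega_i.$$

A binomial bound gives $E|\mathcal W|\le n^{1-c}$. For $i\in I\setminus\mathcal W$, we have $K(R_{\ell+1})^{-1/2}\le n^{(1-\eta)s_*+o(1)}$. By (A.5), the expected number of such indices with $\|\omega_i\|>n^{s_0}$ is at most

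$$Cn^{1-4s_0}+n^{1-2s_0+(1-\eta)s_*-\theta(2s_0)^\kappa/2+o(1)}.$$

As $s_0\uparrow s_*$, the second exponent tends to $-\eta s_*$. So this expectation tends to zero for some $s_0<s_*$.

If $\theta<1$, then $\max\{1,g(s_0)\}<2s_*$. By (A.7) and Lemma 3, the sum over $I\setminus\mathcal W$ then has norm $o_P(t)$, as does $\mathbf Z$. If $\theta=1$, apply (A.6) and Lemma 4 to $A=\{i\in I\setminus\mathcal W:\|\omega_i\|\le n^{s_0}\}$. That sum is then within $o_P(\sqrt n)$ of $\mathbf Z$.

Next, (A.1) gives $\|\omega_i-\bar\omega_i\|^2\le K(R_{\ell+1})/D_i$. By (A.2) with $j=2$, this exceeds $x$ with conditional probability at most $C/x$. Its sum over $\mathcal W$ is therefore $O_P(n^{1-c}\log n)$. With Lemma 3, we obtain in both cases

$$\|L-\mathbf Z-\bar L\|=o_P(\sqrt n+t). \tag{A.11}$$

*Step 2. An integrable bound.* From now on distances are measured in units of $h$. Let $d_-$ and $d_+$ be the distances from $U_i$ to the nearest observations outside $S_i$ on the left and on the right, and put $y_\pm=d_\pm^\gamma-r^\gamma$. Call $i\in I$ *$M$-isolated* if $|y_\pm|\le M$ and all distances between distinct members of $S_i$ lie in $[1/M,M]$. Put

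$$\Psi_i=\min\{1,(\mu_1/(\mu_2t^2))^{\nu_2}\}\,1(i\in\mathcal W).$$

We show that

$$\frac ntE\Psi_i\le C,\qquad \lim_{M\to\infty}\limsup_n\frac ntE(\Psi_i;\ i\text{ is not }M\text{-isolated})=0. \tag{A.12}$$

Number the observations by distance from $U_i$. Write $N_k=N_{ik}$, $R=R_\ell$, $R'=R_{\ell+1}$ and $y=R'^\gamma-r^\gamma$, and suppose that $i\in\mathcal W$. We discard the event $hR'>\delta_n$, whose probability is at most $e^{-c\log^3n}$.

We first bound $\mu_2$. The vectors orthogonal to $\mathcal N$ and supported on the first $\ell+1$ observations form a plane. For a unit vector $z$ in this plane, Cauchy–Schwarz gives

$$(z^TQ_iz)^{-1}\le\sum_kz_k^2/K(R_k)\le e^{R^\gamma}+z_{\ell+1}^2e^{R'^\gamma},\qquad z_{\ell+1}^2\le\frac{\sum_{k\le\ell}\|N_k\|^2}{\|N_{\ell+1}\|^2}.$$

Now $\|N_{\ell+1}\|\ge|X_{\ell+1,1}|R'^q$, and $(1+x)^{-2q}e^{x^\gamma}$ is increasing up to a constant factor. Therefore

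$$\frac1{\mu_2t^2}\le CBe^y,\qquad B=(1+R)^{2q}\Big(1+\frac{\sum_{k\le\ell}\|X_k\|^2}{X_{\ell+1,1}^2}\Big).$$

For every $a<1/2$, we have $E(B^a\mid R,R')\le C(1+R)^q$.

Next we bound $\mu_1$. Let $N_0$ be the square matrix of the first $\ell-1$ nuisance rows. Interpolating at these observations in the definition of $Q_i$ gives

$$\mu_1\le(1+\|N_0^{-1}\|^2)\sum_{k\ge\ell}K(R_k)(1+\|N_k\|^2).$$

Given $R$ and $R'$, the sum has mean at most $C(1+R)^{2q}K(R)$. Here we use $\lambda\le CR'^{\gamma-1}$ to bound $\lambda\int_{R'}^\infty(1+x)^{2q}K(x)\,dx$.

The positions in $N_0$ are zero and $\ell-2$ independent uniform points of $[-R,R]$. Thus $|\det N_0|$ is $R^{pq(q+1)/2}$ times the absolute value of a fixed nonzero polynomial in normal and uniform variables. Apply the Carbery–Wright bound and Cramer's rule when $R\ge1$, and use $\mu_1\le1$ when $R<1$. For all small $\epsilon>0$, this gives

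$$E(\mu_1^\epsilon\mid R,R')\le C(1+R)^Ce^{-\epsilon R^\gamma}.$$

Since $\mu_1\le1\le B$, we have $\Psi_i\le CB^{\nu_2}e^{\nu_2y}\mu_1^\epsilon$ for $y\le0$, and $\Psi_i\le CB^{\nu_2}\min\{1,(\mu_1e^y)^\epsilon\}$ for $y>0$. For small $\epsilon$, Hölder's inequality yields

$$E(\Psi_i\mid R,y)\le C(1+R)^C\begin{cases}e^{\nu_2y-\epsilon R^\gamma},&y\le0,\\ \min\{1,e^{\epsilon(y-R^\gamma)}\},&y>0.\end{cases} \tag{A.13}$$

The density of $(R,R')$ is at most $C\lambda^\ell R^{\ell-2}e^{-2\lambda R'}$. By (A.10), $n/t$ times the density of $(R,y)$ on $\{i\in\mathcal W\}$ is at most

$$CR^{\ell-2}e^{-2\lambda(R'-r)}\le CR^{\ell-2}\begin{cases}e^{-\nu_1y},&y\le0,\\ e^{-cy^\kappa},&y>0.\end{cases} \tag{A.14}$$

The first case uses the choice of $\eta$. The second uses $R'-r\ge c\min(yr^{1-\gamma},y^\kappa)$.

The product of (A.13) and (A.14) is integrable and does not depend on $n$. This proves the first part of (A.12), and reduces the second part to a region $R\le M_1$, $|y|\le M_1$. On that region the measure $(n/t)P$ has bounded mass and a bounded density in the relative positions of $S_i$. Distances below $1/M$ therefore have mass $O(1/M)$. The conditional probability of $\max(y_-,y_+)>M$ has upper limit at most $e^{-\nu(M-M_1)/2}$. This proves (A.12).

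*Step 3. Removal of the small terms.* For $0<\delta\le1$, use (A.3) with $j=1,2$ and integrate the tail. With $C$ independent of $\delta$, this gives

$$P(\|\omega_i\|>\delta t,\ i\in\mathcal W\mid\mathscr F)\le C\delta^{-2}t^{-1}\Psi_i, \tag{A.15}$$

$$E(\|\omega_i\|^2;\ \|\omega_i\|\le\delta t,\ i\in\mathcal W\mid\mathscr F)\le C\delta^{1-2\nu_2}t\Psi_i. \tag{A.16}$$

Call $i$ an *$M$-anchor* if it is $M$-isolated and $|\xi_i|\le M/t$. When $\gamma=1$, require also that $i$ be the leftmost member of $S_i$. Put $J_i=S_i$ if $\gamma=1$ and $J_i=\{i\}$ if $\gamma>1$, and define

$$T_i=t^{-1}\Big\|\sum_{j\in J_i}\bar\omega_j\Big\|,\qquad L^M=\sum_{M\text{-anchors }i}\ \sum_{j\in J_i}\bar\omega_j.$$

For large $n$, distinct $M$-anchors have disjoint sets $S_i$. Indeed, two such sets that meet must coincide, because $r\to\infty$. When $\gamma=1$, only one member is leftmost. When $\gamma>1$, moving to another member changes $y_\pm$ by at least $cr^{\gamma-1}/M\to\infty$. Hence $\|L^M\|^2=t^2\sum T_i^2$, the sum being over the $M$-anchors.

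If $i$ is $M_1$-isolated and $\|\omega_i\|>\delta t$, then $K(M_1)\xi_i^2\le D_i\le(\delta t)^{-2}$. So $i$ belongs to $J_j$ for an $M$-anchor $j$, provided $M$ is large in terms of $M_1$ and $\delta$. Here and below we ignore isolated sets with $|\xi_i|=O(1/t)$ that straddle $\delta_n$ or $1-\delta_n$, since their expected number is $O(h)$.

By (A.12) and (A.15), for fixed $\delta$, all terms of $\bar L-L^M$ have $\|\omega_i\|\le\delta t$, outside an event whose probability vanishes as $n\to\infty$ and then $M\to\infty$. Each observation belongs to at most $2\ell-1$ of the sets $S_i$. Using (A.16) and letting $\delta\downarrow0$, we obtain

$$\lim_{M\to\infty}\limsup_nP(\|\bar L-L^M\|>\epsilon t)=0\quad\text{for every }\epsilon>0. \tag{A.17}$$

*Step 4. The limit at one anchor.* Let $x\in\mathbb R^{\ell-1}$ list the positions of $S_i\setminus\{i\}$ relative to $U_i$, in random order, and put $z=t\xi_i$. Uniformly on the set defining an $M$-anchor, the density of $(x,d_-,d_+)$ is

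$$(1+o(1))\frac{\lambda^{\ell+1}}{(\ell-1)!}e^{-\lambda(d_-+d_+)}.$$

By (A.10), $n$ times the density of $(x,y_-,y_+,z)$ converges uniformly there to

$$\frac{(\nu/2)^2}{(\ell-1)!\sqrt{2\pi}}\exp\{-\nu(y_-+y_+)/2\}. \tag{A.18}$$

Fix these variables. Let $b$ be the unweighted least squares coefficient of $Z$ on $N$ over $S_i$, and put $\tilde Z_k=Z_k-b^TN_k$. Then $\tilde Z=zc_i/t$ on $S_i$. Given $\mathscr F$, normality makes $b$ independent of $z$.

For $k\notin S_i$ put $y_k=|x_{ik}|^\gamma-r^\gamma$, so that $w_{ik}=t^{-2}r^{-2q}e^{-y_k}$. On each side these coordinates converge to $y_\pm$ followed by a Poisson process of rate $\nu/2$, and the two processes are independent. Hence, jointly for $j\in J_i$,

$$t^2\sum_{k\notin S_i}w_{jk}\tilde Z_k^2\Rightarrow O_j=\sum_\pm e^{\pm x_{ij}}\sum_{k\text{ on side }\pm}e^{-y_k}\chi_k^2.$$

Here $\chi_k=Z_k-b^TX_k$ if $q=0$. If $q\ge1$, then $\chi_k=\sum_{l\le p}b_{l,q}X_{kl}$, where the $b_{l,q}$ are the coefficients of degree $q$. The factor $e^{\pm x_{ij}}$ equals one when $\gamma>1$, since then $j=i$.

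The passage to infinite sums is justified because the intensity in $y$ is uniformly bounded. Given $b$, the terms with $y_k>A>M$ have expected sum at most $C(1+\|b\|^2)\int_A^\infty(1+y)^{2q}e^{-y}dy$. The same argument gives $\sum_{k\notin S_i}w_{jk}\|N_k\|^2=O_P(t^{-2})$.

It follows that observations outside $S_i$ contribute $o_P(1)$ to the normal equations for the regression of $t\tilde Z$ on $N$ with weights $w_{jk}$. The residuals on $S_i$ therefore converge to $zm_jc_{ik}/w_{jk}$, where

$$m_j=\Big(\sum_{k\in S_i}c_{ik}^2/w_{jk}\Big)^{-1}.$$

Consequently $t^2D_j\Rightarrow m_jz^2+O_j$, and

$$T_i\Rightarrow T=\sum_{j\in J_i}\frac{m_j|z|}{m_jz^2+O_j}. \tag{A.19}$$

Let $\mathfrak m$ be the measure with density (A.18), restricted to $x\in(0,\infty)^{\ell-1}$ when $\gamma=1$, combined with the probability law of the remaining variables in (A.19). Record the Poisson points by their distances from $y_\pm$, so that this law does not involve $(y_\pm,z)$.

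The map $(z,y_\pm)\mapsto(z/s,y_\pm+2\log s)$ multiplies $T$ by $s$. It multiplies the measure of a set by $s^{-1-2\nu}=s^{-\alpha}$. Thus

$$\mathfrak m(T>s)=C_0s^{-\alpha},\qquad C_0=\mathfrak m(T>1).$$

We have $C_0>0$ because $T>0$ almost everywhere. By (A.12) and (A.15), the expected number of $M$-anchors with $T_i>1$ has an upper limit bounded independently of $M$. Hence $C_0<\infty$.

*Step 5. The Poisson limit.* Fix $M$, and consider ordered $k$-tuples of distinct $M$-anchors. If their index values are pairwise more than $\delta_n$ apart, the joint density in Step 4 is $1+o(1)$ times the product of the individual densities. For fixed distinct index values, (A.19) holds jointly, with independent limits.

The other tuples are negligible. Link two members of a tuple when their index values are within $\delta_n$, and suppose that there are $j<k$ components. One representative from each component gives a separated $j$-tuple of $M$-isolated indices, and the expected number of these is $O(t^j)$. Outside an event of probability smaller than every power of $n$, the remaining members can be chosen in at most $(\log n)^C$ ways. The $k$ sets $S_i$ are disjoint, so the conditions on the $\xi_i$ have conditional probability $O(t^{-k})$. The total contribution is $O\{t^{j-k}(\log n)^C\}+o(1)=o(1)$.

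By dominated convergence, all factorial moment measures of the points $T_i$ converge to those of a Poisson process. Its intensity is finite, and is the image under $T$ of $\mathfrak m$ restricted to the $M$-anchor set. The point processes therefore converge in distribution, and so do the sums $\sum T_i^2$.

Letting $M\to\infty$ and using (A.17), we get $V_n:=\|\bar L\|^2/t^2\Rightarrow V$. Here $V$ is the sum of squares of a Poisson process with tail intensity $C_0s^{-\alpha}$, so

$$Ee^{-uV}=\exp\{-C_0\Gamma(1-\alpha/2)u^{\alpha/2}\}.$$

The vector $\bar L$ is supported on an $\mathscr F$-measurable set of $o_P(n)$ coordinates. Hence $\mathbf Z^T\bar L=o_P(t\sqrt n)$. Since $V>0$ almost surely, (A.11) gives

$$\|L\|^2=(n+t^2V_n)(1+o_P(1)).$$

Finally, $L^T\boldsymbol\varepsilon$ is $N(0,\|L\|^2)$ given $\mathscr D$. Parts (a) and (b) follow from (A.8) by taking characteristic functions, with

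$$Ee^{\mathrm iuS_\alpha}=\exp\{-C_0\Gamma(1-\alpha/2)2^{-\alpha/2}|u|^\alpha\}.\qquad∎$$
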